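\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Os}{\mathcal{O}_*}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cover}{cover}

\title{\bf The Sharp Dimension Threshold for Random-Scaling Inference with the ROOT-SGD Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Huo and Mei gave two confidence intervals for the ROOT-SGD algorithm, one based on a plug-in covariance estimator and one based on random scaling.
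Both are justified for a fixed dimension $p$ as the sample size $t$ grows.
We determine how far the random-scaling guarantee extends when $p$ grows with $t$.
The underlying limit theorem holds uniformly for $p=o(\sqrt t)$ and no further.
For $\sqrt t\ll p\ll t$, we give a correctly specified exponential family in which the coverage of the plug-in interval tends to zero.
The random-scaling interval, however, remains valid after its limit theorem fails.
Over a class of losses whose gradients have $s$ bounded derivatives, the unmodified interval is uniformly valid if and only if $p=o(t^{1-1/s})$.
It needs no bias correction and no knowledge of $s$.
This holds for every critical value above $\sqrt3$, hence at every confidence level of at least $50\%$; below $\sqrt3$, validity ends at $\sqrt t$.
For averaged SGD with step sizes of order $n^{-\alpha}$, the worst-case coverage of random scaling already vanishes for $p\gg t^{\alpha-1/s}$.
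\end{abstract}

\section{Introduction}

Many statistical parameters are defined through an optimization problem,
\[
\theta^*=\arg\min_{\theta\in\R^p}F(\theta),\qquad F(\theta)=\E_{x\sim P}f(\theta;x).
\]
In \textit{online learning}, independent samples $x_1,x_2,\ldots$ from $P$ are used once each to update an estimate $\theta_n$.
Two standard methods are averaged stochastic gradient descent (ASGD) \citep{polyak} and ROOT-SGD \citep{li}.
Besides a point estimate, one wants a confidence interval for a contrast $w^T\theta^*$.

For ROOT-SGD, \citet{luo} proposed two such intervals.
The first is a Wald interval with a plug-in covariance estimator.
The second uses only the iterates:
\begin{equation}\label{eq:interval}
J_t(q)=\Big[w^T\theta_t\pm q\sqrt{w^TV_tw/t}\Big],\qquad
V_t=\frac1{t^2}\sum_{n=1}^tn^2(\theta_n-\theta_t)(\theta_n-\theta_t)^T.
\end{equation}
Their Theorem 2 states that, for a fixed problem and a Wiener process $W$,
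\begin{equation}\label{eq:pivot}
T_t:=\frac{\sqrt t\,w^T(\theta_t-\theta^*)}{\sqrt{w^TV_tw}}\dto
X_0:=\frac{W_1}{\big(\int_0^1(W_r-rW_1)^2dr\big)^{1/2}}.
\end{equation}
The choice $q=6.747$ gives the nominal level $95\%$ \citep{abadir}.

We ask how large the dimension can be.
The obstacle is that $w^T\theta_t$ can have a bias of order $p/t$, which exceeds its standard deviation when $p\gg\sqrt t$.
We show that \eqref{eq:pivot} and the plug-in interval do break down there.
Our main result is that the interval \eqref{eq:interval} does not.
If the gradient of the loss has $s$ bounded derivatives, then at every usual confidence level
\[
\text{$J_t(q)$ is uniformly asymptotically valid}\quad\Longleftrightarrow\quad p=o(t^{1-1/s}).
\]

The reason is that $V_t$ responds to the bias as well as to the noise.
The bias of ROOT-SGD decays in integer powers of $1/n$, up to logarithms, whatever the Hessian is.
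The leading term widens the interval enough to compensate for the shift of its center.
A higher-order term that is large enough to matter at time $t$ is so much larger at earlier times that it forces coverage.
Only the Taylor remainder, of order $(p/t)^{s/2}$, can go unnoticed, and it sets the threshold.

\subsection{Existing Results}

Three lines of work are relevant.

The first is \textit{random scaling}.
The statistic goes back to \citet{kiefer}, and \citet{shao} developed it for recursive estimates.
\citet{lee} introduced it for ASGD, and \citet{du} give a recent extension and further references.
These results derive coverage from a functional central limit theorem.
In the range that interests us, that theorem is false.

The second is \textit{lower bounds for online inference}.
\citet{ni} bound the accuracy of covariance estimation from an SGD path.
\citet{belomestny} show that nonlinear bias limits the accuracy of the normal approximation for ASGD.
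Both concern convergence rates in a fixed dimension.

The third is \textit{inference in growing dimension}.
The barrier $p^2=o(t)$ for maximum likelihood is classical \citep{portnoy}, and our Theorem \ref{thm:normal} is its counterpart for ROOT-SGD.
The barrier can be crossed by removing the bias, as \citet{chang} do for projection parameters.
The exponent $1-1/s$ is known from the offline estimation of smooth functionals, where it is reached by iterated bias reduction \citep{koltchinskii}.
Online, \citet{agrawalla} allow $t\gtrsim p^{1+\delta}$ for the squared loss, in a regime where normality still holds.
\citet{takatsu} obtain validity in any dimension by sample splitting; for linear regression, their confidence sets have diameter of order $\sqrt{p/t}$.
To our knowledge, no earlier result shows that an uncorrected online interval stays valid for nonlinear losses in dimensions approaching $t$, or identifies the dimension at which it fails.

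\subsection{Overview of the ROOT-SGD Algorithm}

Write $f_n=f(\cdot;x_n)$.
Given $\theta_0$, a step size $\eta$ and a burn-in period $B$, the algorithm sets $v_1=\nabla f_1(\theta_0)$ and iterates
\[
v_n=\nabla f_n(\theta_{n-1})+\frac{n-1}n\big(v_{n-1}-\nabla f_n(\theta_{n-2})\big),\qquad
\theta_n=\theta_{n-1}-\eta\mathbf 1_{\{n\ge B\}}v_n.
\]
Let $A=\nabla^2F(\theta^*)$, let $S$ be the covariance of $\nabla f(\theta^*;x)$, and let $\Xi=\nabla^2f(\theta^*;x)-A$.
The asymptotic covariance found by \citet{li} is $\Sigma=A^{-1}(S+\E[\Xi\Lambda\Xi])A^{-1}$, where
\begin{equation}\label{eq:lyap}
\Lambda A+A\Lambda-\eta\E[\Xi\Lambda\Xi]-\eta A\Lambda A=\eta S.
\end{equation}

\subsection{Two Examples}\label{sec:examples}

Our negative results start from the following problems.
Here $\e$ is the first coordinate vector.

\paragraph{Normal Mean Problem.}
Take $f(\theta;x)=\frac12|\theta-x|^2$, $x\sim\mathcal N(0,I_p)$ and $\theta_0=w=\e$.
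Then $\theta_n=(1-\eta)\theta_{n-1}+\eta\bar x_n$ for $n\ge B$, where $\bar x_n$ is the sample mean.
The coordinates evolve separately, so the law of $J_t(q)$ does not depend on $p$.

\paragraph{Tilted Mixture Problem.}
Take $P=\frac12\mathcal N(\e,2I_p)+\frac12\mathcal N(-\e,I_p)$.
The natural exponential family generated by $P$ has log-partition function
\[
\Psi(\theta)=\tfrac34|\theta|^2+\log\cosh\big(\e^T\theta+\tfrac14|\theta|^2\big).
\]
Use the negative log-likelihood $f(\theta;x)=\Psi(\theta)-\theta^Tx$, with $\theta_0=\theta^*=0$ and $w=\e$.
Here $A=S=\frac32I+\e\e^T$ and $\Xi=0$.
For exponential families, the plug-in estimator of \citet{luo} is $\widehat\Sigma_t=\widehat A_t^{-1}\widehat S_t\widehat A_t^{-1}$, where $\widehat A_t$ and $\widehat S_t$ average $\nabla^2f_n(\theta_{n-1})$ and $\nabla f_n(\theta_{n-1})\nabla f_n(\theta_{n-1})^T$ over $B<n\le t$.

\medskip
\textbf{Notations and Paper Organization.}
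We write $|\cdot|$ for the Euclidean norm and for the operator norm of a matrix or multilinear map, and $\|Z\|_k=(\E|Z|^k)^{1/k}$.
For a function $h$ on $[\delta,1]$, define the seminorm
\[
N_\delta(h)=\Big(\int_\delta^1\big(h(r)-rh(1)\big)^2dr\Big)^{1/2}.
\]
Numbers are identified with constant functions, so $N_0(1)=1/\sqrt3$.
For $b\in\R$, put
\[
X_b=\frac{W_1+b}{N_0(W+b)},\qquad R_q(b)=\PP(|X_b|>q).
\]
The nominal level of $J_t(q)$ is $1-R_q(0)$.

Section \ref{sec:normal} finds the range of \eqref{eq:pivot}.
Section \ref{sec:valid} establishes coverage beyond that range, and Section \ref{sec:lower} gives the matching lower bound.
Section \ref{sec:discussion} discusses limitations.
All proofs are in the appendices.

\section{The Pivotal Limit and Its Breakdown}\label{sec:normal}

In this section, we define the class of problems and show that \eqref{eq:pivot} holds on it up to dimension $\sqrt t$.
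Fix an integer $s\ge2$, a constant $L\ge2$, a step size $\eta\in(0,1/L]$ and an integer $B\ge1$.
None of them depends on $t$ or $p$.

\begin{assumption}[Convexity and smoothness]\label{ass:1}
Each $f(\cdot;x)$ is convex and $s+1$ times continuously differentiable, with $|\nabla^jf(\theta;x)|\le L$ for all $\theta$ and $2\le j\le s+1$.
Moreover, $\nabla^2F\succeq L^{-1}I$ everywhere.
\end{assumption}

\begin{assumption}[Noise at the optimum]\label{ass:2}
We have $S\succeq L^{-1}I$, and $\|u^T\nabla f(\theta^*;x)\|_k\le Lk$ for all unit vectors $u$ and all $k\ge2$.
\end{assumption}

\begin{assumption}[Starting point and contrast]\label{ass:3}
The vectors $\theta_0$ and $w$ are deterministic, with $|\theta_0-\theta^*|\le L\sqrt p$ and $|w|=1$.
\end{assumption}

Let $\mathcal P_s(p)$ be the class of $p$-dimensional problems $(f,P,\theta_0,w)$ satisfying these assumptions.
The Hessians may be random, so the correction $\E[\Xi\Lambda\Xi]$ is present in general.
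We take $L$ large enough, depending only on $s$, that the class contains the tilted mixture problem for every $p$; Appendix \ref{app:normal} checks that this is possible.
Limits are taken as $t\to\infty$, with $p=p_t$ and with the problem allowed to depend on $t$.

\begin{theorem}[Range of the pivotal limit]\label{thm:normal}
\leavevmode
\begin{enumerate}
\item[(a)] If $p=o(\sqrt t)$, then for every sequence of problems in $\mathcal P_s(p)$,
\[
T_t\dto X_0,\qquad \sqrt t\,w^T(\theta_t-\theta^*)/\sqrt{w^T\Sigma w}\dto\mathcal N(0,1).
\]
\item[(b)] In the tilted mixture problem, if $p/\sqrt{90t}\to\beta\in(0,\infty)$, then $T_t\dto X_{-\beta}$, whose law differs from that of $X_0$.
\item[(c)] In the same problem, if $p/\sqrt t\to\infty$ and $p=o(t)$, then $T_t\to-\sqrt3$ in probability.
At any fixed level, the Wald intervals based on $\widehat\Sigma_t$ and on the true $\Sigma$ have coverage tending to zero.
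\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:normal}.

\begin{remark}
By part (c), a better estimator of $\Sigma$ cannot repair the Wald interval.
In the same example, the $95\%$ random-scaling interval covers with probability tending to one, because $\sqrt3<6.747$.
\end{remark}

\section{The Random-Scaling Interval and Its Validity beyond Normality}\label{sec:valid}

In this section, we show that coverage persists over the whole class.
We first describe the path of the algorithm and then state the coverage theorem.

\subsection{An Expansion of the ROOT-SGD Path}

Appendix \ref{app:normal} constructs a number $\sigma^2=w^T\Sigma w+o(1)$, bounded away from zero and infinity, and a partial-sum process $W^t\dto W$.
Define
\[
C_t(r)=\frac{\lceil rt\rceil\,w^T(\theta_{\lceil rt\rceil}-\theta^*)}{\sigma\sqrt t},\qquad 0<r\le1.
\]
Since $w^TV_tw=\sigma^2t^{-1}\sum_n\big(C_t(n/t)-\frac ntC_t(1)\big)^2$, we have
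\begin{equation}\label{eq:VN}
\big|\sigma^{-1}\sqrt{w^TV_tw}-N_0(C_t)\big|\le|C_t(1)|/t.
\end{equation}
When $p\gg\sqrt t$, the process $C_t$ need not be tight.
Its divergent part is nevertheless confined to one finite-dimensional space.
Let $\F_n$ be the $\sigma$-field of the data up to time $n$.

\begin{proposition}[Path expansion]\label{prop:expansion}
There is a finite-dimensional space $\mathcal H$, depending only on $s$ and spanned by functions $r^{-a}(\log r)^\mu$ with integers $a\ge1$ and $\mu\ge0$, with the following property.
Let $p=o(t^{1-1/s})$, take any sequence of problems in $\mathcal P_s(p)$, and fix $\epsilon\in(0,1/2)$.
Then there are $\F_{\lceil\epsilon t\rceil}$-measurable $b_t\in\R$ and $h_t\in\mathcal H$ such that
\[
\sup_{\epsilon\le r\le1}\big\|C_t(r)-W^t(r)-b_t-h_t(r)\big\|_2\to0.
\]
\end{proposition}

The proof is in Appendix \ref{app:expansion}.
Both $b_t$ and $h_t$ may diverge, and they may cancel each other on part of the interval.

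\subsection{Coverage of the Interval}

No nonzero element of $\mathcal H$ is square integrable at the origin, and this will let us eliminate $h_t$.
For the constant $b_t$ we need a Gaussian inequality, proved in Appendix \ref{app:offset}.

\begin{proposition}\label{prop:offset}
If $q\ge\sqrt3$, then $R_q(b)\le R_q(0)$ for every $b\in\R$.
Moreover, $R_{\sqrt3}(0)>0.52$.
\end{proposition}

Define the worst-case coverage
\[
\cover_t(q)=\inf_{\mathcal P_s(p)}\PP\big(w^T\theta^*\in J_t(q)\big).
\]

\begin{theorem}[Validity beyond normality]\label{thm:main}
If $q>\sqrt3$ and $p=o(t^{1-1/s})$, then
\[
\cover_t(q)\to1-R_q(0).
\]
The expected length of $J_t(q)$ is $\mathcal O(t^{-1/2}+p/t)$, uniformly over $\mathcal P_s(p)$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}
By Proposition \ref{prop:offset}, every nominal level of at least $48\%$ has $q>\sqrt3$.
Conservativeness above a critical level is also known for the $t$-test under unequal variances \citep{ibragimov}; here the perturbation is a bias.
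\end{remark}

\begin{remark}
The worst-case order of the length cannot be improved by a valid interval centered at $w^T\theta_t$.
The error of this center is of order $t^{-1/2}$ in the normal mean problem.
In the setting of Theorem \ref{thm:normal}(c), the proof shows that it is $-(1+o_P(1))p/(15t)$.
\end{remark}

\section{A Lower Bound and Its Consequences}\label{sec:lower}

In this section, we show that the dimension condition in Theorem \ref{thm:main} is necessary.
We treat ASGD at the same time.
For ASGD, the iterates are $\theta_n=\theta_{n-1}-\eta n^{-\alpha}\nabla f_n(\theta_{n-1})$ with $\alpha\in(1/2,1)$, and random scaling applies \eqref{eq:interval} to their running averages.
For ROOT-SGD we set $\alpha=1$.

A \textit{path interval} is an interval computed from $\theta_0,\ldots,\theta_t$ and from the values and derivatives of $f_1,\ldots,f_t$ at these points.
Plug-in, batch-means and random-scaling intervals are all of this type.

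\begin{theorem}[Lower bound]\label{thm:lower}
There is $c=c(s,\eta)>0$ such that, for either algorithm, all $t$ and $p$, and every path interval $J$,
\[
\inf_{\mathcal P_s(p)}\PP(w^T\theta^*\in J)\le
\E_0\min\Big\{1,\frac{\operatorname{length}(J)}{\tau_t}\Big\}+te^{-p/4},
\qquad \tau_t=c\min\{1,p/t^\alpha\}^{s/2}.
\]
Here $\E_0$ is the expectation in the normal mean problem.
\end{theorem}

\begin{corollary}[Dimension thresholds]\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For $q>\sqrt3$, we have $\cover_t(q)\to1-R_q(0)$ if and only if $p=o(t^{1-1/s})$.
Otherwise $\liminf\cover_t(q)<1-R_q(0)$.
If $p/t^{1-1/s}\to\infty$, then $\cover_t(q)\to0$.
\item[(b)] For $0<q<\sqrt3$, we have $\cover_t(q)\to1-R_q(0)$ if $p=o(\sqrt t)$, and $\cover_t(q)\to0$ if $p/\sqrt t\to\infty$.
\item[(c)] For ASGD, the worst-case coverage of the random-scaling interval tends to zero at every level if $p/t^{\alpha-1/s}\to\infty$.
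\end{enumerate}
\end{corollary}

Both proofs are in Appendix \ref{app:lower}.

\begin{remark}
\citet{luo} suggested, with numerical evidence, that random scaling works better with ROOT-SGD than with ASGD.
Corollary \ref{cor} gives a precise sense in which this is true.
For instance, take $s=4$ and $p\approx t^{0.7}$.
The $95\%$ random-scaling interval of ROOT-SGD is uniformly valid.
Its plug-in interval has worst-case coverage tending to zero, and so does the ASGD random-scaling interval for every $\alpha<0.95$.
\end{remark}

\section{Discussion and Future Direction}\label{sec:discussion}

The limit theorem behind random scaling and the coverage of the resulting interval have different ranges of validity.
The first ends at dimension $\sqrt t$ and the second at $t^{1-1/s}$.
The gap, which opens at $s=3$, exists because $V_t$ is not a consistent estimator of a multiple of $\Sigma$.
The price of the extra range is that the interval can be conservative and longer than $t^{-1/2}$.

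Our assumptions are uniform in $p$, but for a fixed $p$ they are stronger than those of \citet{luo}.
In particular, the sample Hessians are bounded and $\eta$ does not shrink with $p$.
This excludes regression with a standard Gaussian design, where the sample Hessians have norm of order $p$.
Extending Proposition \ref{prop:expansion} to $\eta\asymp1/p$ is a natural next step.
We also leave open the boundary value $q=\sqrt3$ in Theorem \ref{thm:main} and the exact threshold for analytic losses.

\appendix

\section{Ancillary Lemmas and Proof for Theorem \ref{thm:normal}}\label{app:normal}

In Appendices \ref{app:normal}, \ref{app:expansion} and \ref{app:main}, we translate $\theta^*$ to $0$ and assume $p\le t$.
Put $\ell=\lceil\log^2t\rceil$.
We append independent samples $x_0,x_{-1},\ldots$, which the algorithm does not use, and write $\E_n=\E[\,\cdot\mid\F_n]$.
Constants $C$ may depend on $s,L,\eta,B$ and the moment order $k$, but not on $t$, $p$ or the problem.
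We write $Z=\Os(a)$ if $\|Z\|_k\le Ca$ for every fixed $k\ge2$.
By H\"older's inequality, such bounds can be multiplied.

\subsection{Lemmas}

We use the martingale structure observed by \citet{li}.
Let $y_n=nv_n$ and $M_n=n\nabla F(\theta_{n-1})-y_n$.
Then $y_B=\sum_{i=1}^B\nabla f_i(\theta_0)$, and for $n>B$,
\begin{equation}\label{eq:y}
y_n=y_{n-1}+n\nabla f_n(\theta_{n-1})-(n-1)\nabla f_n(\theta_{n-2})
=(I-\eta H_n)y_{n-1}+\nabla f_n(\theta_{n-1}),
\end{equation}
where $H_n$ is the average of $\nabla^2f_n$ over the segment $[\theta_{n-2},\theta_{n-1}]$.
The first equality shows that
\[
\Delta_n:=M_n-M_{n-1}=\E_{n-1}y_n-y_n,
\]
so $(M_n)_{n\ge B}$ is a martingale.

Let $G=(\nabla F)^{-1}$.
Then $G(0)=0$ and $\nabla G=(\nabla^2F\circ G)^{-1}$.
Repeated differentiation shows that the derivatives of $G$ of orders $1,\ldots,s$ are bounded by $C$.
Since $\theta_{n-1}=G((M_n+y_n)/n)$ and $\theta_n=\theta_{n-1}-\eta y_n/n$,
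\begin{equation}\label{eq:G}
|\theta_n-G(M_n/n)|\le C|y_n|/n,\qquad n\ge B.
\end{equation}

If $H$ is a random matrix with $0\preceq H\preceq LI$ and $\E H\succeq L^{-1}I$, then $(I-\eta H)^2\preceq I-\eta H\preceq I$.
Hence, for deterministic $z$ and $k\ge2$,
\begin{equation}\label{eq:contract}
\|(I-\eta H)z\|_k\le\kappa|z|,\qquad\kappa=(1-\eta/L)^{1/k}<1.
\end{equation}
We will also apply this bound conditionally.

\begin{lemma}[Moment bounds]\label{lem:moments}
For $n\ge B$, we have $y_n=\Os(\sqrt p)$, $\Delta_{n+1}=\Os(\sqrt p)$, $M_n=\Os(\sqrt{pn})$ and $\theta_n=\Os(\sqrt{p/n})$.
\end{lemma}

\begin{proof}
Assumption \ref{ass:2} and Minkowski's inequality give $\|\nabla f_n(0)\|_k\le Lk\sqrt p$.
Let $z_n$ be the maximum of $\sqrt p$, of $\|y_i\|_k$ for $B\le i\le n$, and of $\|\theta_i\|_k$ for $0\le i\le n$.
Then $z_B\le C\sqrt p$, and $z_{n+1}\le Cz_n$ by \eqref{eq:y}.

Burkholder's inequality in Hilbert space \citep[see][]{pinelis} states that martingale differences satisfy $\|\sum_i\Delta_i\|_k^2\le C\sum_i\|\Delta_i\|_k^2$, with $C$ depending only on $k$.
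As $\|\Delta_i\|_k\le2\|y_i\|_k$, we get $\|M_n\|_k\le C\sqrt n\,z_n$.
Then \eqref{eq:G} gives $\|\theta_n\|_k\le Cz_n/\sqrt n$.
Using \eqref{eq:y} and \eqref{eq:contract},
\[
\|y_{n+1}\|_k\le(\kappa+C/\sqrt n)z_n+C\sqrt p,\qquad\|\theta_{n+1}\|_k\le Cz_n/\sqrt n.
\]
Thus $z_{n+1}\le\max\{z_n,C\sqrt p\}$ once $n$ exceeds a constant.
It follows that $z_n\le C\sqrt p$ for all $n$, which gives all four bounds.
\end{proof}

The recursion \eqref{eq:y} forgets its past quickly, while $\theta_n$ moves slowly.
As in the averaging method for two time scales \citep{kushner}, we freeze the slow variable.
For deterministic $\theta$, define
\begin{gather*}
Y_n(\theta)=\sum_{j=n-\ell+1}^n\big(I-\eta\nabla^2f_n(\theta)\big)\cdots\big(I-\eta\nabla^2f_{j+1}(\theta)\big)\nabla f_j(\theta),\\
D_n(\theta)=\E_{n-1}Y_n(\theta)-Y_n(\theta),\qquad\Gamma(\theta)=\E[D_n(\theta)D_n(\theta)^T].
\end{gather*}
The random function $D_n(\cdot)$ is independent of $\F_{n-\ell}$, and $\Gamma$ does not depend on $n$.

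\begin{lemma}[Frozen increments]\label{lem:frozen}
\leavevmode
\begin{enumerate}
\item[(a)] For $0\le m\le s-1$ and deterministic unit vectors $u,u_1,\ldots,u_m$,
\[
u^T\partial_{u_1}\cdots\partial_{u_m}D_n(\theta)=\Os(1+|\theta|),\qquad|\nabla^m\Gamma(\theta)|\le C(1+|\theta|)^2.
\]
\item[(b)] We have $\Gamma(0)\succeq S$ and $|A^{-1}\Gamma(0)A^{-1}-\Sigma|\to0$.
\item[(c)] For $2(\ell+B)\le n\le t$, we have $\Delta_n-D_n(\theta_{n-\ell})=\Os(\ell p/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the product rule, the derivative of the $j$th summand of $u^TY_n$ is a sum of at most $(n-j+1)^m$ terms $a^Tb$.
Here $b$ is $\nabla f_j(\theta)$ or one of its directional derivatives.
The vector $a$ is obtained from $u$ by applying $n-j$ independent bounded matrices, of which at most $m$ have been differentiated.
By \eqref{eq:contract}, $\|a\|_k\le C\kappa^{n-j}$.
The vectors $a$ and $b$ are independent, and $\|z^Tb\|_k\le C(1+|\theta|)|z|$ for deterministic $z$.
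Summing over $j$ proves the bound for $Y_n$, and hence for $D_n$.
The bound for $\Gamma$ follows from the product rule and the Cauchy--Schwarz inequality.

(b) Write $Y_n(0)=(I-\eta\nabla^2f_n(0))Y'+\nabla f_n(0)$, where $Y'$ is centered and independent of $x_n$.
Then $D_n(0)=\eta(\nabla^2f_n(0)-A)Y'-\nabla f_n(0)$.
So $\Gamma(0)=S+\E[\Xi\Lambda'\Xi]\succeq S$, where
\[
\Lambda'=\eta^2\E[Y'Y'^T]=\eta^2\sum_{i=0}^{\ell-2}\mathcal K^i(S),\qquad
\mathcal K(Z)=\E\big[(I-\eta\nabla^2f_1(0))Z(I-\eta\nabla^2f_1(0))\big].
\]
The map $\mathcal K$ preserves the semidefinite order, and $\mathcal K(I)\preceq(1-\eta/L)I$.
The series therefore converges geometrically to the unique solution of $\Lambda=\mathcal K(\Lambda)+\eta^2S$, which is \eqref{eq:lyap}.

(c) Put $\theta=\theta_{n-\ell}$.
Run $\tilde y_j=(I-\eta\nabla^2f_j(\theta))\tilde y_{j-1}+\nabla f_j(\theta)$ from $\tilde y_{n-\ell}=0$, so that $\tilde y_n=Y_n(\theta)$.
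The difference $\zeta_j=y_j-\tilde y_j$ satisfies
\[
\zeta_j=(I-\eta\nabla^2f_j(\theta))\zeta_{j-1}+\eta(\nabla^2f_j(\theta)-H_j)y_{j-1}+\nabla f_j(\theta_{j-1})-\nabla f_j(\theta).
\]
By Lemma \ref{lem:moments}, $\theta_i-\theta=\Os(\ell\sqrt p/n)$ for $n-\ell-1\le i\le n$.
Hence $\|\zeta_j\|_k\le\kappa\|\zeta_{j-1}\|_k+C\ell p/n$.
Since $\|\zeta_{n-\ell}\|_k\le C\sqrt p$ and $\kappa^\ell\le C/t$, we obtain $\zeta_n=\Os(\ell p/n)$.
Finally, $\Delta_n-D_n(\theta)=\E_{n-1}\zeta_n-\zeta_n$.
\end{proof}

From now on, put $u=A^{-1}w$, $d_n=u^TD_n(0)$ and $\sigma^2=u^T\Gamma(0)u$.
By Lemma \ref{lem:frozen}, $L^{-3}\le\sigma^2\le C$ and $\sigma^2=w^T\Sigma w+o(1)$.
Let $W^t$ interpolate linearly the values $W^t(n/t)=(\sigma\sqrt t)^{-1}\sum_{i=1}^nd_i$.

\begin{lemma}[Linear part]\label{lem:linear}
We have $W^t\dto W$ in $C[0,1]$.
Moreover,
\begin{align}
u^T\Delta_n-d_n&=\Os\big(\sqrt{p/n}+\ell p/n\big),\qquad2(\ell+B)\le n\le t,\label{eq:dn}\\
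\sup_{0<r\le1}\|C_t(r)-W^t(r)\|_2&\le C(p+\ell^2)/\sqrt t.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
The $d_i$ are stationary, $\ell$-dependent martingale differences with bounded fourth moments.
Therefore $(\sigma^2t)^{-1}\sum_{1\le i\le rt}d_i^2\to r$ in $L^2$ for each $r$, and $\E\max_{1\le i\le t}d_i^2/t\to0$.
These are the hypotheses of the martingale invariance principle \citep[Theorem 3.2]{mcleish}, so $W^t\dto W$.

Conditionally on $\F_{n-\ell}$, Lemma \ref{lem:frozen}(a) bounds the $L^k$ norm of $u^T(D_n(\theta_{n-\ell})-D_n(0))$ by $C|\theta_{n-\ell}|(1+|\theta_{n-\ell}|)$.
Together with Lemmas \ref{lem:moments} and \ref{lem:frozen}(c), this proves \eqref{eq:dn}.

The martingale differences $u^T\Delta_n-d_n$ are also $\Os(\sqrt p)$.
Use this bound up to $n_*=2(\ell+B)\sqrt p$, and \eqref{eq:dn} afterwards.
For $B\le n\le t$,
\[
\Big\|u^TM_n-\sum_{i=1}^nd_i\Big\|_2^2\le C\big(pn_*+p\log t+\ell^2p^2/n_*\big)\le C\ell p^{3/2}\le C(p+\ell^2)^2.
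\]
By \eqref{eq:G} and Taylor's theorem,
\begin{equation}\label{eq:second}
|nw^T\theta_n-u^TM_n|\le C(|y_n|+|M_n|^2/n)=\Os(p).
\end{equation}
For $n<B$, both $nw^T\theta_n$ and $\sum_{i=1}^nd_i$ are $\Os(\sqrt p)$.
Interpolation contributes $\Os(t^{-1/2})$, so \eqref{eq:crude} follows.
\end{proof}

\subsection{Proof for Theorem \ref{thm:normal}}

\begin{proof}
By Lemma \ref{lem:moments}, the right side of \eqref{eq:VN} is $o_P(1)$.
If $p=o(\sqrt t)$, Lemma \ref{lem:linear} gives $(C_t(1),N_0(C_t))\dto(W_1,N_0(W))$, which proves (a).

We next check that the tilted mixture problem lies in $\mathcal P_s(p)$.
The function $\Psi(\theta)-\frac12|\theta|^2$ is the cumulant generating function of $\frac12\mathcal N(\e,I)+\frac12\delta_{-\e}$, so $\nabla^2\Psi\succeq I$.
Let $z=\e^T\theta+|\theta|^2/4$.
Then $|\nabla z|^2=1+z$ and $\nabla^2z=I/2$.
The first derivative of $\log\cosh$ is bounded, and each higher derivative is $\mathcal O(e^{-2|z|})$.
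By the chain rule, every derivative of $\Psi$ of order at least two is bounded independently of $p$.
The projections of $x$ are uniformly sub-Gaussian, so Assumption \ref{ass:2} also holds.

In this problem $M_n=\sum_{i=1}^nx_i$, $d_n=\frac25\e^Tx_n$ and $\sigma^2=\frac25$.
Inverting
\[
\nabla\Psi(\theta)=A\theta+\tfrac14|\theta|^2\e+\tfrac12(\e^T\theta)\theta+\mathcal O(|\theta|^3)
\]
to second order gives
\[
\e^TG(m)=\tfrac25\e^Tm-\tfrac2{45}|m|^2+\mathcal O\big((\e^Tm)^2+|m|^3\big).
\]
We have $\E|M_n|^2=n(\frac32p+1)$ and
\[
\Var|M_n|^2=n\Var|x|^2+2n(n-1)\tr S^2\le C(np^2+n^2p).
\]
Combining these facts with \eqref{eq:G}, and using \eqref{eq:second} when $n<p$, we get
\[
\big\|n\e^T\theta_n-\tfrac25\e^TM_n+p/15\big\|_2\le C\big(\sqrt p+p\min\{1,\sqrt{p/n}\}\big).
\]
Put $\beta_t=p/\sqrt{90t}$.
For $p=o(t)$, it follows that $C_t=W^t-\beta_t+o_P(1+\beta_t)$, both in $L^2[0,1]$ and at $r=1$.
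If $\beta_t\to\beta$, then $T_t\dto X_{-\beta}$.
Since $\PP(X_{-\beta}>0)<1/2$, this proves (b).

If $\beta_t\to\infty$, then $T_t\to-1/N_0(1)=-\sqrt3$ and $(t/p)\e^T\theta_t\to-1/15$ in probability.
For the plug-in estimator, $\widehat A_t\succeq I$ and
\[
|\widehat S_t|\le\frac2{t-B}\Big|\sum_{n=B+1}^tx_nx_n^T\Big|+\frac{2L^2}{t-B}\sum_{n=B+1}^t|\theta_{n-1}|^2=\mathcal O_P\Big(1+\frac{p\log t}t\Big).
\]
Here we used Lemma \ref{lem:moments} and the fact that the sample second-moment matrix of $t$ uniformly sub-Gaussian vectors has expected norm $\mathcal O(1+p/t)$ \citep[Theorem 4.7.1]{vershynin}.
Both Wald intervals thus have length $\mathcal O_P(t^{-1/2}+\sqrt{p\log t}/t)=o_P(p/t)$, which proves (c).
\end{proof}

\section{Proof for Proposition \ref{prop:expansion}}\label{app:expansion}

In this section, we expand polynomials in $M_n$ and then apply the result to the Taylor polynomial of $G$.
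Let $\rho=\sqrt{p/t}$.
The dimension condition says that $\rho^s=o(t^{-1/2})$, and in particular $\ell\rho\to0$.
Put $n_0=\lceil\epsilon t\rceil$, $U_n=M_n/t$ and $U(r)=U_{\lceil rt\rceil}$.

Call a process $Z$ on $[\epsilon,1]$ \textit{negligible} if $\sup_r\|Z(r)\|_2=o(t^{-1/2})$.
A \textit{bounded form of degree $m$} is a deterministic homogeneous polynomial of degree $m$ on $\R^p$, which may depend on $t$, whose supremum on the unit ball is $\mathcal O(1)$.
By polarization, its derivatives are also $\mathcal O(1)$ on the unit ball.
Constants may now depend on $\epsilon$, on $m$ and on this bound.

\begin{lemma}[One step of the expansion]\label{lem:step}
Let $\phi$ be a bounded form of degree $m\ge2$.
There are bounded forms $\phi_j$ of degrees $m-2+j$ such that, up to a negligible process,
\[
\phi(U(r))=\phi(U_{n_0})+\rho^2\sum_{j=0}^{s-2}\int_\epsilon^rz^{-j}\phi_j(U(z))\,dz.
\]
If instead $m=1$, then $\sup_r\|\phi(U(r))-\phi(U_{n_0})\|_2\le C/\sqrt t$.
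\end{lemma}

\begin{proof}
For $n_0<n\le t$, write $n'=n-\ell$ and $\widetilde D_n=D_n(\theta_{n'})$.
Lemmas \ref{lem:moments} and \ref{lem:frozen} give, for $n'\le i\le n$,
\begin{gather*}
U_i,\ \theta_i=\Os(\rho),\qquad U_i-U_{n'},\ \theta_i-\theta_{n'}=\Os(\ell\rho/\sqrt t),\\
\Delta_n,\ \widetilde D_n=\Os(\rho\sqrt t),\qquad\Delta_n-\widetilde D_n=\Os(\ell\rho^2).
\end{gather*}
By Taylor's theorem,
\[
\phi(U_n)-\phi(U_{n-1})=\frac{\nabla\phi(U_{n-1})^T\Delta_n}t+\frac{\Delta_n^T\nabla^2\phi(U_{n-1})\Delta_n}{2t^2}+\Os(\rho^3t^{-3/2}).
\]
We sum over $n_0<n\le\lceil rt\rceil$.
The remainders have a negligible sum.

\textbf{The first-order terms.}
These are martingale differences, and
\[
\nabla\phi(U_{n-1})^T\Delta_n=\nabla\phi(U_{n'})^T\widetilde D_n+\Os(\ell\rho^2).
\]
Condition on $\F_{n'}$ and apply Lemma \ref{lem:frozen}(a).
The first term on the right is $\Os(\rho^{m-1})$.
By orthogonality, the sum of the first-order terms has $L^2$ norm at most $C(\rho^{m-1}+\ell\rho^2)/\sqrt t$.
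This proves the claim for $m=1$, and the sum is negligible for $m\ge2$.

\textbf{The second-order terms.}
We have
\[
\Delta_n^T\nabla^2\phi(U_{n-1})\Delta_n=\widetilde D_n^T\nabla^2\phi(U_{n'})\widetilde D_n+\Os(\ell\rho^3\sqrt t).
\]
After division by $t^2$ and summation, the error is $\Os(\ell\rho^3/\sqrt t)$, which is negligible.
Write the main term as $\tr(\nabla^2\phi(U_{n'})\Gamma(\theta_{n'}))+\xi_n$.
Then $\xi_n=\Os(p)$ is $\F_n$-measurable and $\E_{n-\ell}\xi_n=0$.
So $\xi_n$ and $\xi_i$ are orthogonal when $|n-i|\ge\ell$, and
\[
\Big\|t^{-2}\sum_n\xi_n\Big\|_2\le Ct^{-2}p\sqrt{\ell t}=C\rho^2\sqrt{\ell/t}=o(t^{-1/2}).
\]
In the trace, replace $U_{n'}$ by $U_n$ and $\theta_{n'}$ by $G(tU_n/n)$.
By \eqref{eq:G}, Lemma \ref{lem:frozen}(a) and the bound $|\tr Z|\le p|Z|$, this again changes each term by $\Os(\ell\rho^3\sqrt t)$.

Finally, Lemma \ref{lem:frozen}(a) gives the Taylor expansion
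\[
\Gamma(G(v))=\sum_{j=0}^{s-2}\Gamma_j(v)+\mathcal O\big(|v|^{s-1}(1+|v|)^2\big),
\]
where $\Gamma_j$ is a matrix-valued homogeneous polynomial of degree $j$ with $|\Gamma_j(v)|\le C|v|^j$.
The remainder contributes $\Os(\rho^{s+1})$ in total, which is negligible.
The polynomial $\phi_j(v)=(2p)^{-1}\tr(\nabla^2\phi(v)\Gamma_j(v))$ is a bounded form of degree $m-2+j$.
What is left is
\[
\rho^2\sum_{j=0}^{s-2}\frac1t\sum_{n_0<n\le\lceil rt\rceil}(n/t)^{-j}\phi_j(U_n),
\]
which differs from the stated integrals by $\Os(1/t)$.
\end{proof}

Let $\mathcal E_m$ be the set of functions $r^a(\log r)^\mu$ with integers $a<m/2$ and $\mu\ge0$, together with $r^{m/2}$ when $m$ is even.
Note that $1\in\mathcal E_m$ for every $m\ge0$.

\begin{lemma}[Iterated expansion]\label{lem:iterate}
Let $\phi$ be a bounded form of degree $m\ge2$.
Up to a negligible process, $\phi(U(\cdot))$ is a linear combination, with $\F_{n_0}$-measurable coefficients, of a finite subset of $\mathcal E_m$ that depends only on $m$ and $s$.
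\end{lemma}

\begin{proof}
We prove the same assertion for $\rho^{2i}\phi(U(\cdot))$ by downward induction on $i$, allowing all degrees $m\ge0$ when $i\ge1$.
If $2i\ge s$, the process is negligible.
If $m=0$, it is constant.
If $m=1$ and $i\ge1$, Lemma \ref{lem:step} shows that it equals $\rho^{2i}\phi(U_{n_0})$ up to a negligible process.

For $m\ge2$, apply Lemma \ref{lem:step} and then the induction hypothesis for each $\rho^{2i+2}\phi_j(U(\cdot))$.
The map $h\mapsto\int_\epsilon^rz^{-j}h(z)dz$ preserves negligibility.
It remains to check that it sends $\mathcal E_{m-2+j}$ into the span of $\mathcal E_m$.
It sends $r^a(\log r)^\mu$ to a combination of $1$ and the functions $r^{a-j+1}(\log r)^{\mu'}$ with $\mu'\le\mu+1$.
Here
\[
a-j+1\le(m-j)/2\le m/2.
\]
Equality throughout requires $j=0$ and $a=(m-2)/2\ge0$.
In that case $\mu=0$, so the integral is a combination of $1$ and $r^{m/2}$, with no logarithm.
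The lists of functions produced in this way do not depend on $\epsilon$, $t$ or the problem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
Taylor's theorem gives $w^TG(v)=u^Tv+\sum_{m=2}^{s-1}g_m(v)+\mathcal O(|v|^s)$, where $g_m$ is a bounded form of degree $m$.
Use \eqref{eq:G} and $\rho^s=o(t^{-1/2})$.
Up to a negligible process,
\[
\frac\sigma{\sqrt t}C_t(r)=u^TU(r)+\sum_{m=2}^{s-1}r^{1-m}g_m(U(r)).
\]
By \eqref{eq:dn} and orthogonality, $u^TU(r)$ differs negligibly from
\[
u^TU_{n_0}+\frac{\sigma}{\sqrt t}\big(W^t(r)-W^t(\epsilon)\big).
\]
Apply Lemma \ref{lem:iterate} to each $g_m$.
Every member of $r^{-1}\mathcal E_2$ is either the constant $1$ or has a power of $r$ at most $-1$.
For $m\ge3$, every member of $r^{1-m}\mathcal E_m$ has power at most $1-m+\lfloor m/2\rfloor\le-1$.
Multiply by $\sqrt t/\sigma$, collect the constants into $b_t$, and collect the remaining terms into $h_t$.
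\end{proof}

\section{Proof for Proposition \ref{prop:offset}}\label{app:offset}

\begin{proof}
By symmetry, assume $b\ge0$, and put $\nu=b^2/2$.
Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail function.
Write $Z=W_1$ and $Q_b=N_0(W+b)^2$.
The sine expansions of the Brownian bridge and of $1-r$ give
\[
Q_b=\sum_{j\ge1}\frac{(Z_j+\sqrt2\,b)^2}{j^2\pi^2},
\]
where $Z,Z_1,Z_2,\ldots$ are independent standard normal variables.
Hence
\[
\mathcal L_b(\lambda):=\E e^{-\lambda^2Q_b/2}=\Big(\frac\lambda{\sinh\lambda}\Big)^{1/2}e^{-\nu\psi(\lambda)},\qquad
\psi(\lambda)=\sum_{j\ge1}\frac{2\lambda^2}{\lambda^2+j^2\pi^2}=\lambda\coth\lambda-1.
\]
We use the formula $\PP(|Z|>a)=\frac2\pi\int_0^{\pi/2}e^{-a^2/(2\cos^2\omega)}d\omega$ of \citet{craig}.
It gives
\begin{equation}\label{eq:craig}
R_q(0)=\frac2\pi\int_0^{\pi/2}\mathcal L_0(q/\cos\omega)\,d\omega.
\end{equation}

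\textbf{Case 1: $b^2\le5/4$.}
For $a>0$ and $z=ae^{b^2/2}$,
\[
\frac d{db}\PP\big(|Z+b|\le ae^{b^2/2}\big)=\big(\varphi(z-b)+\varphi(z+b)\big)\big(bz-\tanh(bz)\big)\ge0.
\]
So $|Z+b|$ is stochastically smaller than $e^\nu|Z|$, and
\[
R_q(b)\le\frac2\pi\int_0^{\pi/2}\mathcal L_b(qe^{-\nu}/\cos\omega)\,d\omega.
\]
By \eqref{eq:craig}, it suffices to show $\mathcal L_b(\lambda)\le\mathcal L_0(\lambda e^\nu)$.
The series for $\psi$ gives $\psi(\lambda e^v)\le e^{2v}\psi(\lambda)$ for $v\ge0$.
Therefore
\[
\log\frac{\mathcal L_0(\lambda)}{\mathcal L_0(\lambda e^\nu)}=\frac12\int_0^\nu\psi(\lambda e^v)dv\le\frac{e^{2\nu}-1}4\psi(\lambda)\le\nu\psi(\lambda),
\]
as required.
The last step uses $e^z\le1+2z$ on $[0,5/4]$, which follows from convexity and $e^{5/4}<3.5$.

\textbf{A lower bound for $R_q(0)$.}
In \eqref{eq:craig}, use $\mathcal L_0(\lambda)\ge\sqrt{2\lambda}\,e^{-\lambda/2}$ and substitute $1/\cos\omega=1+z^2/q$.
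With the arithmetic--geometric mean inequality, this gives
\[
R_q(0)\ge\sqrt{\frac8\pi}\,e^{-q/2}\,\E\Big[\Big(1+\frac{Z^2}q\Big)^{-1/2}\Big(1+\frac{Z^2}{2q}\Big)^{-1/2}\Big]
\ge\sqrt{\frac8\pi}\,e^{-q/2}\,\E\frac q{q+3Z^2/4}=:\underline R(q).
\]
The last expectation is increasing and concave in $q$.
Thus $\underline R$ is log-concave and $e^{q/2}\underline R(q)$ is increasing.
The identity $\E[a^2/(a^2+Z^2)]=a\bar\Phi(a)/\varphi(a)$ gives the closed form
\[
\underline R(q)=4ae^{a^2/8}\bar\Phi(a),\qquad a=\sqrt{4q/3}.
\]

\textbf{Case 2: $b^2\ge5/4$ and $c:=q/\sqrt3\in[1,3]$.}
By the Cauchy--Schwarz inequality, $\sqrt{3Q_b}\ge b+\xi$, where $\xi=3\int_0^1(1-r)(W_r-rW_1)dr$ is $\mathcal N(0,1/5)$ and independent of $Z$.
Hence
\[
R_q(b)\le\sum_\pm\PP\big(\pm(Z+b)>c(b+\xi)\big)\le\bar\Phi(z_-(c))+\bar\Phi(z_+(c)),\qquad
z_\pm(c)=\frac{5(c\pm1)}{2\sqrt{5+c^2}}.
\]
The derivatives $z_\pm'(c)=\frac52(5\mp c)(5+c^2)^{-3/2}$ decrease on $[1,3]$, so both functions are concave there.
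Log-concavity of $\bar\Phi$ gives, for every $y$,
\[
\bar\Phi(z)\le E_y(z):=\bar\Phi(y)\exp\{-(z-y)\varphi(y)/\bar\Phi(y)\}.
\]
Thus $R_q(b)\le\overline R_y(c):=E_y(z_-(c))+E_{5/\sqrt6}(z_+(c))$.
This is a sum of log-convex functions of $c$, so it is log-convex.
Since $\underline R$ is log-concave, the inequality $\overline R_y(c)\le\underline R(\sqrt3c)$ holds on an interval as soon as it holds at both ends.
We take $y=0$ on $[1,3/2]$ and $y=0.9$ on $[3/2,3]$.
Evaluating the closed forms gives the following bounds.
\begin{center}
\begin{tabular}{cccc}
\hline
$y$&$c$&$\overline R_y(c)$ is at most&$\underline R(\sqrt3c)$ is at least\\
\hline
$0$&$1$&$0.5207$&$0.5215$\\
$0$&$3/2$&$0.356$&$0.359$\\
$0.9$&$3/2$&$0.357$&$0.359$\\
$0.9$&$3$&$0.103$&$0.106$\\
\hline
\end{tabular}
\end{center}
This settles Case 2.
The first row also shows that $R_{\sqrt3}(0)>0.52$.

\textbf{Case 3: $b^2\ge5/4$ and $q\ge3\sqrt3$.}
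We claim that $\PP(|Z+b|>a)\le0.55\,e^{b^2-a^2/3}$ for all $a\ge0$.
For $a\le b$, the right side is at least $0.55\,e^{5/6}>1$.
For $a\ge b$,
\[
\PP(|Z+b|>a)\le\tfrac12(1+e^{-2ab})e^{-(a-b)^2/2}\le\tfrac12(1+e^{-5/2})e^{b^2-a^2/3},
\]
which proves the claim.
Put $\lambda=q\sqrt{2/3}\ge3\sqrt2$.
Since $\psi(\lambda)\ge\lambda-1$ and $\nu\ge5/8$,
\[
R_q(b)\le0.55\,e^{2\nu}\mathcal L_b(\lambda)\le0.55\,\mathcal L_0(\lambda)\,e^{-5(\lambda-3)/8}.
\]
At $q=3\sqrt3$, this bound is below $0.089$, while $\underline R(3\sqrt3)\ge0.106$.
After multiplication by $e^{q/2}$ the bound decreases in $q$, because $\mathcal L_0$ decreases and $\frac58\sqrt{2/3}>\frac12$.
Since $e^{q/2}\underline R(q)$ increases, the proof is complete.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The length bound follows from \eqref{eq:VN} and \eqref{eq:crude}.
In the normal mean problem, the coverage tends to $1-R_q(0)$ by Theorem \ref{thm:normal}(a) with $p=1$.
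It remains to show that $\limsup\PP(\mathcal R_t)\le R_q(0)$ along any sequence of problems, where $\mathcal R_t$ is the event of noncoverage.
Passing to a subsequence, we may assume that $\PP(\mathcal R_t)$ converges.

By a diagonal argument, Proposition \ref{prop:expansion} holds with $\epsilon=\epsilon_t$ for some sequence $\epsilon_t\to0$.
By \eqref{eq:VN} and $N_0\ge N_{\epsilon_t}$, on $\mathcal R_t$ we have
\begin{equation}\label{eq:reject}
|W^t(1)+b_t+h_t(1)|\ge qN_{\epsilon_t}(W^t+b_t+h_t)-o_P(1).
\end{equation}

\textbf{Step 1: higher-order terms inflate the denominator.}
Fix a norm $\|\cdot\|_{\mathcal H}$ on $\mathcal H$; we may assume that $\mathcal H$ contains $1/r$.
We claim that
\[
K(\epsilon):=\inf\{N_\epsilon(b+h):b\in\R,\ \|h\|_{\mathcal H}=1\}\to\infty\qquad\text{as }\epsilon\downarrow0.
\]
The function $r$ does not belong to $\R\oplus\mathcal H$, so $N_{1/2}$ is a norm on this finite-dimensional space of analytic functions.
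Suppose that $N_{\epsilon_i}(b_i+h_i)\le C$ with $\epsilon_i\to0$ and $\|h_i\|_{\mathcal H}=1$.
Then a subsequence converges to some $b+h$ with $h\ne0$, and $N_\delta(b+h)\le C$ for all $\delta>0$.
Hence $h\in L^2(0,1)$.
But the dominant term of $h$ gives $|h(r)|\ge c/r$ near zero for some $c>0$, a contradiction.

\textbf{Step 2: on noncoverage, only a bounded offset survives.}
Let $Z_t=N_{\epsilon_t}(b_t+h_t)$.
By Step 1, $\|h_t\|_{\mathcal H}\le Z_t/K(\epsilon_t)=o(1)Z_t$, where the $o(1)$ is deterministic.
Since $q>\sqrt3$, we can fix $\delta_0>0$ with $qN_{\delta_0}(1)>1$.
For large $t$,
\[
|b_t|N_{\delta_0}(1)\le Z_t+N_{\delta_0}(h_t)\le(1+o(1))Z_t.
\]
Substituting into \eqref{eq:reject} and using $\sup_r|W^t(r)|=\mathcal O_P(1)$, we find that on $\mathcal R_t$,
\[
\big(q-1/N_{\delta_0}(1)-o(1)\big)Z_t\le\mathcal O_P(1).
\]
Therefore $b_t\mathbf 1_{\mathcal R_t}=\mathcal O_P(1)$ and $\|h_t\|_{\mathcal H}\mathbf 1_{\mathcal R_t}=o_P(1)$.

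\textbf{Step 3: passage to the limit.}
Fix $\gamma>0$ and choose $b_*$ with $\limsup\PP(\mathcal R_t,|b_t|>b_*)\le\gamma$.
Let $b_t'$ be $b_t$ truncated to $[-b_*,b_*]$.
Along a further subsequence, $(W^t,b_t')\dto(W,b)$ for some random variable $b$.
The variables $d_i$ with $i\ge\lceil\epsilon_tt\rceil+\ell$ are jointly independent of $b_t'$.
By Doob's inequality, the earlier $d_i$ contribute $o_P(1)$ to $W^t$, uniformly in $r$.
So $W$ and $b$ are independent.

For each $\delta>0$, \eqref{eq:reject}, Step 2 and the portmanteau theorem give
\[
\lim\PP(\mathcal R_t)\le\gamma+\PP\big(|W_1+b|\ge qN_\delta(W+b)-\delta\big).
\]
As $\delta\downarrow0$, the last probability decreases to $\E R_q(b)$; ties have probability zero because $W_1$ is independent of the bridge and of $b$.
By Proposition \ref{prop:offset}, $\E R_q(b)\le R_q(0)$.
Letting $\gamma\downarrow0$ completes the proof.
\end{proof}

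\section{Proofs for Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{app:lower}

In this section, we use the familiar device of a hidden bump: the minimizer is moved inside a ball that the iterates do not visit.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\varrho=\frac\eta2\min\{1,p/t^\alpha\}^{1/2}$, and consider the normal mean problem.
Before the first update, the iterates equal $\e$ and so lie outside the ball of radius $\varrho$.
Afterwards $\theta_n$ is Gaussian with covariance $a_nI$, and we claim that $a_n\ge\eta^2n^{-\alpha}$.
For ROOT-SGD, each of $x_1,\ldots,x_n$ has weight at least $\eta/n$ in $\theta_n$.
For SGD, put $\eta_n=\eta n^{-\alpha}$.
Then $a_1=\eta^2$ and, by induction and $\eta\le1/2$,
\[
a_n=(1-\eta_n)^2a_{n-1}+\eta_n^2\ge(1-2\eta_n)\eta\eta_n+\eta_n^2\ge\eta\eta_n.
\]
A noncentral chi-square variable is stochastically larger than a central one.
With the Chernoff bound, this gives $\PP(|\theta_n|\le\varrho)\le\PP(\chi^2_p\le p/4)\le e^{-p/4}$ for $n\le t$.
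So all iterates avoid the ball, except on an event of probability at most $te^{-p/4}$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.
Keep $P$, $\theta_0$ and $w$, and change the loss to
\[
f^\tau(\theta;x)=\tfrac12|\theta-x|^2-\tau(\e^T\theta)\chi(|\theta|^2/\varrho^2).
\]
For $2\le j\le s+1$, the $j$th derivative of the added term has norm at most $C_s\tau\varrho^{1-j}\le C_s\tau\varrho^{-s}$, where $C_s$ does not depend on $p$.
Choose $c$ so that $C_s\tau_t\varrho^{-s}\le1/2$ and $\tau_t\le\varrho/2$.
For $0\le\tau\le\tau_t$, the Hessian lies between $I/2$ and $3I/2$, and $\nabla f^\tau(\tau\e;x)=-x$.
Hence the new problem belongs to $\mathcal P_s(p)$ and has $w^T\theta^*=\tau$.

Run both problems on the same data.
When the normal mean iterates avoid the ball, induction on $n$ shows that the two runs coincide.
So do all loss values and derivatives along them, and hence so do the intervals.
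Thus
\begin{equation}\label{eq:couple}
\PP_\tau(\tau\in J)\le\PP_0(\tau\in J)+te^{-p/4}.
\end{equation}
Averaging over $\tau\in[0,\tau_t]$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In the normal mean problem, the random-scaling interval depends on a fixed one-dimensional recursion.
Its length is $\mathcal O_P(t^{-1/2})$, by Lemma \ref{lem:linear} for ROOT-SGD and by the functional central limit theorem of \citet{lee} for ASGD.
If $p/t^{\alpha-1/s}\to\infty$, then $\sqrt t\,\tau_t\to\infty$.
Also $te^{-p/4}\to0$, because $\alpha>1/s$.
Theorem \ref{thm:lower} then shows that the worst-case coverage tends to zero for every $q$.
This proves (c) and the last claim of (a).

Sufficiency in (a) is Theorem \ref{thm:main}.
If $p$ is not $o(t^{1-1/s})$, then $\tau_t\ge c_1/\sqrt t$ along a subsequence, for some $c_1>0$.
Apply \eqref{eq:couple} with $\tau=c_1/\sqrt t$.
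Since $\sigma=1$ in the normal mean problem,
\[
\liminf\cover_t(q)\le\PP\big(|W_1-c_1|\le qN_0(W)\big)<1-R_q(0).
\]
The strict inequality holds because $W_1$ is standard normal and independent of $N_0(W)$.

The first claim of (b) follows from Theorem \ref{thm:normal}(a).
For the second, every subsequence has a further subsequence on which $p/t$ either tends to zero or is bounded away from zero.
In the first case, apply Theorem \ref{thm:normal}(c) and $q<\sqrt3$.
In the second, apply the first paragraph of this proof.
\end{proof}

\end{document}
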